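\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\newcommand{\again}[2]{\medskip\noindent{\bf Theorem \ref{#1}.} {\it #2}\medskip}

\newcommand{\StateVertices}{For every fixed $d\geq2$ there is a constant $C$
such that, for all integers $u\geq2$ and $n\geq2^{C\sqrt{\log u}}$, there are
weights $w^1,\dots,w^d\in\{0,\dots,u\}^{n\times n}$ for which $\Pi^n_w$ has at
least $u^{\theta}\,2^{-C\sqrt{\log u}}$ vertices.}
\newcommand{\StateOracle}{For every fixed $d\geq2$ and $\epsilon>0$, no
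deterministic or randomized algorithm solves convex bipartite matching with
$u^{\theta-\epsilon}\poly(n)$ queries to the comparison oracle. This holds
even if the oracle returns the value of $f$ at any requested point of $\R^d$.}
\newcommand{\StateCircuit}{Assume the Strong Exponential Time Hypothesis, and
fix $d\geq2$ and $\epsilon>0$. No deterministic algorithm solves convex
bipartite matching in time $u^{\theta-\epsilon}\poly(n,s)$ when the convex
function $f$ is presented by a Boolean circuit of size $s$ that evaluates it
on the integer points of $[-nu,nu]^d$.}
\newcommand{\StateAlgorithm}{For every fixed $d\geq2$, a deterministic
algorithm solves convex bipartite matching, with $f$ presented by a comparison
oracle, in oracle-time $u^{\theta}\poly(n,\log u)$.}

\begin{document}

\title{\bf The Weight Exponent of Convex Bipartite Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
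\maketitle

\begin{abstract}
We consider maximizing a convex function of a fixed number $d\geq2$ of integer
weights, bounded by $u$, over the perfect matchings of $K_{n,n}$. We show that
if polynomial factors in $n$ are disregarded, then the optimal exponent of $u$
in the complexity of this problem is $d(d-1)/(d+1)$. The lower bound is
unconditional for functions presented by an oracle, and holds under the Strong
Exponential Time Hypothesis for functions presented by a circuit. It comes from
projections of Birkhoff polytopes of order $n=u^{o(1)}$ whose number of vertices
is within a factor $u^{o(1)}$ of Andrews' bound for arbitrary lattice polytopes.
The construction also gives parametric shortest path instances with
$n^{\Omega(\log n)}$ breakpoints and weights of the optimal length
$O(\log^2n)$ bits.
\end{abstract}

\section{Introduction}

Berstein and Onn \cite{BO} introduced the following problem.

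\medskip\noindent
{\bf Convex Bipartite Matching}. The input consists of weights
$w^1,\dots,w^d\in\Z^{n\times n}$ on the edges of $K_{n,n}$ and a convex function
$f:\R^d\to\R$. The task is to find a perfect matching $X$ that maximizes
$f(w(X))$, where $w(X):=(w^1(X),\dots,w^d(X))$ is the vector of total weights
of $X$.

\medskip
Throughout, $d\geq2$ is fixed and $u\geq2$ is an integer bound on the absolute
values of the weights. Implied constants may depend on $d$, and logarithms are
binary. Unless stated otherwise, $f$ is accessed through a {\em comparison
oracle}, which decides for $y,z\in\Z^d$ whether $f(y)\leq f(z)$, and
{\em oracle-time} counts both steps and queries. A randomized algorithm must
return an optimal matching with probability at least $1/2$.

The problem is governed by the {\em multiobjective polytope} $\Pi^n_w\subset\R^d$,
the convex hull of the vectors $w(X)$. It is the image under $w$ of the Birkhoff
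polytope $\Pi^n$ of doubly stochastic matrices, and $f$ is maximized at one of
its vertices. Theorem 1.1 of \cite{BO} solves the problem in oracle-time
polynomial in $n$ and $u$. Its algorithm finds these vertices by solving a linear
program for each of $(2nu+1)^d$ grid points.

How far can the dependence on $u$ be reduced? Known examples from parametric
optimization rule out a polynomial in $\log u$. To our knowledge they do not
rule out oracle-time $u^{\epsilon}\poly(n)$ for every $\epsilon>0$, even for
$d=2$. We show that the true exponent is
$$\theta\ :=\ \frac{d(d-1)}{d+1}\,,$$
which equals $2/3$, $3/2$ and $12/5$ for $d=2,3,4$.

By a theorem of Andrews, no lattice polytope in a cube of side $U$ has more than
$O(U^\theta)$ vertices. Our main result is that very small matching instances
nearly attain this bound.

\begin{theorem}\label{Vertices}\StateVertices\end{theorem}

Thus the maximum number of vertices of $\Pi^n_w$ is $u^{\theta+o(1)}$ throughout
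the range $n^{\omega(1)}\leq u\leq n^{c\log n}$, for some constant $c>0$.
Two lower bounds for convex maximization follow. The first is unconditional.

\begin{theorem}\label{Oracle}\StateOracle\end{theorem}

The second shows that the same exponent appears when nothing about $f$ is hidden.

\begin{theorem}\label{Circuit}\StateCircuit\end{theorem}

Both are matched by an algorithm that uses standard tools.

\begin{theorem}\label{Algorithm}\StateAlgorithm\end{theorem}

The construction is carried out for paths in acyclic digraphs. For $d=2$ it
reduces the length of the weights in the classical $n^{\Omega(\log n)}$ lower
bound for parametric shortest paths from $O(\log^3n)$ bits to the optimal
$O(\log^2n)$ bits (Corollary \ref{Paths}). We do not determine the best
dependence on $n$ in the theorems above. Also, for $u$ beyond $n^{c\log n}$ the
construction gives only $n^{\Omega(\log n)}$ vertices.

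Section 2 reviews earlier bounds and outlines the method. Section 3 constructs
the arithmetic building block. Section 4 iterates it and proves Theorem
\ref{Vertices}. Theorems \ref{Oracle} and \ref{Circuit} are proved in Section 5,
and Theorem \ref{Algorithm} in Section 6.

\section{Earlier Bounds and the Method}

We start with lattice polytopes. A {\em flag} of a $d$-polytope is a chain of
faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_i=i$. The following bound is
due to Andrews \cite{And} for vertices and to B\'ar\'any and Larman \cite{BL}
for flags, which they call towers.

\begin{proposition}\label{Andrews}
A $d$-dimensional polytope $P\subset\R^d$ with integer vertices has
$O(\vol(P)^{(d-1)/(d+1)})$ flags, and hence at most as many vertices.
\end{proposition}

Since $\Pi^n_w\subseteq[-nu,nu]^d$, it has $O((nu)^\theta)$ vertices. (If it has
lower dimension, first project it injectively onto some of the coordinates.)
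The exponent is attained by Jarn\'{\i}k's polygons \cite{Jar} for $d=2$, and by
the integer hulls of balls in every dimension \cite{BL}. Jarn\'{\i}k's polygon
is a sum of segments, but there are $U^{2/3}$ of them when its side is $U$.
Realizing these segments one at a time therefore needs $n=u^{\Omega(1)}$,
which gives no lower bound against algorithms that may spend any fixed
polynomial in $n$.

Next we turn to projections of combinatorial polytopes. The algorithm of
\cite{BO} was extended in \cite{BLOW} to polytopes with a separation oracle,
again by scanning a grid. Polytopes with polynomially many edge-directions,
such as matroid polytopes, have projections with $\poly(n)$ vertices whatever
the weights are \cite{OR}. No analog of Theorem \ref{Vertices} can hold for them.
Melamed and Onn \cite{MO} bound the number of vertices in terms of the lengths
of edge-directions. They also give a $0/1$ polytope in dimension $O(\log^2u)$
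with a planar projection having about $u^{1/2}$ vertices. That polytope encodes
products of binary variables, and linear optimization over it is NP-hard.

The closest earlier work is on parametric shortest paths. Carstensen \cite{Car}
constructed $n$-node digraphs whose path polytopes have planar projections with
$n^{\Omega(\log n)}$ vertices, matching an upper bound of Gusfield \cite{Gus}.
Mulmuley and Shah \cite{MS} achieved this with weights of $O(\log^3n)$ bits and
transferred it to matchings. Gajjar and Radhakrishnan \cite{GR} made the graphs
planar, with the same bit length. In terms of $u$, these statements give
$2^{\Omega(\log^{2/3}u)}$ vertices. For projections of the Birkhoff polytope
with unrestricted weights, see Hrube\v{s} and Yehudayoff \cite{HY}.

Our recursion has the same outline as those of \cite{Car,MS,GR}. Each step
multiplies the size of the graph by a constant and the number of vertices by a
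large number $J$. We also take from them the use of parallel lanes, where a
choice is added to the lane number and the effect of the old lane number is
cancelled by another copy of the graph. A similar use of occupied registers
appears in \cite{BC,BCKLS}.

To reach Andrews' bound, a step may multiply the weights by only
$O(J^{1/\theta})$. We achieve this by letting each choice apply an integer
matrix to everything that comes after it, as in a continued fraction expansion.
The product of these matrices is far too long to be stored in a lane number.
Lemma \ref{Composition} shows that it can still be evaluated along a path, with
only a constant factor of loss per step.

\section{Digit Systems}

Weights are column vectors in $\Z^d$. Linear objectives are row vectors
$\lambda=(\xi,\tau)$ with $\xi\in\R^{d-1}$ and $\tau\in\R$. We use objectives
from the cone
$$\Lambda\ :=\ \{(\xi,\tau)\ :\ \tau>0,\ \|\xi\|_\infty\leq\tau\}\,.$$

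\begin{definition}\label{Digits}
Let $b$ be a positive integer. A {\em digit system of base $b$} with $J$ digits
consists of nonsingular matrices $M_1,\dots,M_J\in\Z^{d\times d}$ and vectors
$z_1,\dots,z_J\in\Z^d$ such that, for every $j$:
\begin{enumerate}
\item[(D1)] $\|z_j\|_\infty\leq b$, and the absolute values of the entries of
$M_j$ add up to at most $b/2$;
\item[(D2)] if $\lambda M_j\in\Lambda$, then $\lambda\in\Lambda$ and
$$\lambda(z_j-z_i)\ \geq\ \|\lambda M_i\|_1+\|\lambda M_j\|_1
\qquad\mbox{for all }i\neq j\,.$$
\end{enumerate}
\end{definition}

In words, $z_j$ is optimal with a margin on a subcone of $\Lambda$, and $M_j$
magnifies this subcone to all of $\Lambda$. In particular the $z_j$ are distinct
and in convex position, so $J=O(b^\theta)$ by Proposition \ref{Andrews}. The
next lemma attains this bound. As in the study of integer hulls of smooth bodies
\cite{BL}, we round points of a curved surface to the lattice, at places where
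the lattice is well distributed relative to the tangent plane.

\begin{lemma}\label{Base}
For every fixed $d\geq2$ there is $\gamma>0$ such that, for every sufficiently
large $b$, there is a digit system of base $b$ with $J\geq\gamma b^\theta$ digits.
\end{lemma}

\begin{proof}
Let $\rho\geq1$ be a real parameter, and put $\delta:=\rho^{-d}$ and
$\eta:=1/(d\,3^{d+1})$. For $y\in\R^d$ let $y'$ consist of its first $d-1$
entries. The constants $A,A_1,A_2,G$ below depend only on $d$.

\smallskip\noindent{\em Good points.}
Call $\xi\in[-\frac12,\frac12]^{d-1}$ {\em good} if $|(\xi,1)e|>\eta\rho\delta$
for every nonzero $e\in\Z^d$ with $\|e'\|_\infty\leq\rho$. Since
$\eta\rho\delta<1$, no vector with $e'=0$ violates this condition. Fix $e'\neq0$.
A violation requires $|e_d|\leq\frac{d-1}{2}\|e'\|_\infty+1$, which leaves at most
$2d\|e'\|_\infty$ values of $e_d$. Each of them excludes a part of the cube of
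volume at most $2\eta\rho\delta/\|e'\|_\infty$. There are at most $(3\rho)^{d-1}$
choices of $e'$, so the excluded volume is at most $4d\,3^{d-1}\eta<1/2$.

Let $\xi_1,\dots,\xi_J$ be a maximal set of good points with pairwise Euclidean
distances at least $\delta$. The balls of radius $\delta$ around them cover all
good points, so
\begin{equation}\label{Count}
J\ \geq\ \tfrac12(2\delta)^{1-d}\ =\ 2^{-d}\rho^{d(d-1)}\,.
\end{equation}

\smallskip\noindent{\em Rounding.}
The parallelepiped
$$Q_j\ :=\ \{y\in\R^d\ :\ \|y'\|_\infty\leq\rho,\ |(\xi_j,1)y|\leq\rho\delta\}$$
has volume $2^d$, and $\eta Q_j$ contains no nonzero integer point. By Minkowski's
second theorem \cite{Cas}, the product of the successive minima of $Q_j$ is at
most $1$. Hence $\eta^{1-d}Q_j$ contains $d$ linearly independent integer vectors.
Expand any $p\in\R^d$ in this basis and round the coefficients down. This gives
$[p]_j\in\Z^d$ with $[p]_j-p\in d\eta^{1-d}Q_j$. Put $A:=d^2\eta^{1-d}$. From the
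identity $(\xi,\tau)y=\tau(\xi_j,1)y+(\xi-\tau\xi_j)y'$ we obtain
$\|[p]_j-p\|_\infty\leq A\rho$ and
\begin{equation}\label{Rounding}
\bigl|(\xi,\tau)([p]_j-p)\bigr|\ \leq\
A\rho\,\bigl(\delta|\tau|+\|\xi-\tau\xi_j\|_2\bigr)
\qquad\mbox{for all }(\xi,\tau)\,.
\end{equation}

\smallskip\noindent{\em The matrices.}
Let $P_j$ be the real matrix defined by
$$(\xi,\tau)P_j\ =\ A\rho\,\bigl(64d\,(\xi-\tau\xi_j),\ 4\delta\tau\bigr)\,,$$
and obtain $M_j$ by replacing each column $p$ of $P_j$ with $[p]_j$. The entries
of $M_j$ are $O(\rho)$.

Suppose that $\lambda=(\xi,\tau)$ satisfies $\lambda M_j\in\Lambda\cup\{0\}$, and
put $a:=\xi-\tau\xi_j$. Each of the first $d-1$ entries of $\lambda M_j$ is at
most the last entry in absolute value. So \eqref{Rounding} gives
$$64\|a\|_2\ \leq\ 64d\|a\|_\infty\ \leq\
4\delta\tau+2\bigl(\delta|\tau|+\|a\|_2\bigr)\,.$$
If $\tau\leq0$, this forces $\tau=0$ and $a=0$, that is, $\lambda=0$. If $\tau>0$,
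it gives $\|a\|_2\leq\delta\tau/10$. Taking $\lambda M_j=0$ in the same computation,
for both $\lambda$ and $-\lambda$, shows that $M_j$ is nonsingular. Moreover,
every $\lambda$ with $\lambda M_j\in\Lambda$ is a positive multiple of some
$(\xi,1)$ with
\begin{equation}\label{Near}
\|\xi-\xi_j\|_2\ \leq\ \delta/10\,.
\end{equation}
In particular $\lambda\in\Lambda$. Finally, with $A_1:=65d^2A$, inequality
\eqref{Rounding} gives, for every $i$ and every $\xi$,
\begin{equation}\label{Small}
\|(\xi,1)M_i\|_1\ \leq\ A_1\rho\,\bigl(\delta+\|\xi-\xi_i\|_2\bigr)\,.
\end{equation}

\smallskip\noindent{\em The vectors.}
Put $G:=12(A+A_1)$, let $p_j:=G\rho\delta^{-1}(2\xi_j,-\|\xi_j\|_2^2)^T$, and let
$z_j:=[p_j]_j$. The entries of $z_j$ are $O(\rho^{d+1})$, and
$$(\xi,1)p_j\ =\ G\rho\delta^{-1}\bigl(\|\xi\|_2^2-\|\xi-\xi_j\|_2^2\bigr)\,.$$
Let $\lambda=(\xi,1)$ satisfy \eqref{Near}, let $i\neq j$, and put
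$r:=\|\xi-\xi_i\|_2$, so that $r\geq0.9\delta$. Then
$r^2-\|\xi-\xi_j\|_2^2\geq r\delta/2$. Also, both $\delta+\|\xi-\xi_i\|_2$ and
$\delta+\|\xi-\xi_j\|_2$ are at most $3r$. By \eqref{Rounding} and \eqref{Small},
$$\lambda(z_j-z_i)\ \geq\ \tfrac12G\rho r-6A\rho r\ =\ 6A_1\rho r
\ \geq\ \|\lambda M_i\|_1+\|\lambda M_j\|_1\,.$$
This proves (D2). Condition (D1) holds whenever $b\geq A_2\rho^{d+1}$, for a
suitable constant $A_2$. For $b\geq A_2$, take $\rho:=(b/A_2)^{1/(d+1)}$ and
apply \eqref{Count}.
\end{proof}

A simple system shows what the definition asks for, and why the rounding is needed.

\begin{example}
Let $d=2$, let $g\geq2$ be an integer, and put $b:=2g^2$. For each multiple $j$
of $4$ with $|j|<g$, set
$$M_j=\begin{pmatrix}g&0\\-j&1\end{pmatrix},\qquad
z_j=\begin{pmatrix}2gj\\-j^2\end{pmatrix}.$$
Then $(\xi,1)M_j=(g\xi-j,1)$ lies in $\Lambda$ exactly when $|g\xi-j|\leq1$. For
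$i\neq j$ we then have $r:=|g\xi-i|\geq3$, and (D2) follows from
$r^2-1\geq r+3$. This system reads off the digits of $\xi$ in base $g$, and its
vectors lie on a parabola. It has only $\Theta(b^{1/2})$ digits, whereas Lemma
\ref{Base} provides $\Theta(b^{2/3})$.
\end{example}

\section{Multiobjective Polytopes with Many Vertices}

In this section we fix a digit system of base $b$ with $J$ digits. An
{\em address} of length $\ell$ is a sequence $c=(j_1,\dots,j_\ell)$ of digits.
We write $M_c:=M_{j_1}\cdots M_{j_\ell}$, and the empty address has $M_c=I$.
The address $c$ followed by the digit $j$ is written $cj$.

A {\em network} on a finite set $S$ of {\em lanes} is an acyclic digraph without
parallel arcs, with a weight in $\Z^d$ on each arc. For each lane it has an
input node, which no arc enters, and an output node, which no arc leaves. A
{\em route} is a directed path from any input to any output, and $w(R)$ denotes
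the total weight of a route $R$. Put $\Gamma:=7\cdot9^d$ and $L:=(4b+1)^{4d}$.

The following lemma is the core of the construction. Its network finds the
address $c$ of the objective and applies $M_c$ to a vector attached to the lane,
without recording $c$ anywhere.

\begin{lemma}\label{Composition}
Let $\ell\geq0$, let $S$ be a finite nonempty set, and let $v:S\to\Z^d$ satisfy
$\|v(\sigma)\|_\infty\leq2b$ for all $\sigma$. Let $\kappa$ and $K\geq1$ be
integers with $2b|\kappa|\leq K$. Then there is a network on $S$ with the
following properties. For each address $c$ of length $\ell$ there are a vector
$t_c\in\Z^d$ and, for each $\sigma\in S$, a route $R(c,\sigma)$ from input
$\sigma$ to output $\sigma$, such that:
\begin{enumerate}
\item[(i)] $w(R(c,\sigma))=t_c+\kappa M_c\,v(\sigma)$;
\item[(ii)] if $\lambda M_c\in\Lambda$, then every route $R$ other than the
routes $R(c,\sigma)$, $\sigma\in S$, satisfies
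$\lambda w(R)\leq\lambda t_c-K\|\lambda M_c\|_1$;
\item[(iii)] distinct addresses give distinct routes;
\item[(iv)] the network has at most $2\Gamma^\ell\max\{|S|,L\}$ nodes, and the
entries of its weights are at most $K(60b)^\ell$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$, join input $\sigma$ to output $\sigma$
by a single arc of weight $\kappa v(\sigma)$, and put $t_c:=0$. There are no other
routes. Now let $\ell\geq1$.

\smallskip\noindent{\em Renaming the lanes.}
Let $Q:=\{-b,\dots,b\}^{3d}$ and $Q':=\{-2b,\dots,2b\}^{3d}$. We write their
elements as triples $r=(r^0,r^1,r^2)$ of vectors in $\Z^d$. Partition $S$ into
{\em blocks} of size at most $|Q|$, on each of which $v$ is constant. Since $v$
takes at most $(4b+1)^d$ values, $|S|/|Q|+(4b+1)^d$ blocks suffice. Let
$\beta(\sigma)$ be the block of $\sigma$, and choose a map $r:S\to Q$ that is
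injective on each block.

Let $S'$ be the set of all pairs $(\beta,r)$ of a block and an element $r\in Q'$.
As $|Q'|\leq8^d|Q|$, we have
\begin{equation}\label{Width}
|S'|\ \leq\ 8^d|S|+L\ \leq\ 9^d\max\{|S|,L\}\,.
\end{equation}
Thus $r^0,r^1,r^2$ are functions on both $S$ and $S'$, with entries bounded by $2b$.

Consider a block $\beta$, on which $v$ has the value $v_\beta$, and a digit $i$.
By (D1), $\|M_iv_\beta\|_\infty\leq b^2$. So we can write $M_iv_\beta=g^0+bg^1$
with $g^0,g^1\in\{-b,\dots,b\}^d$. Put $g(\beta,i):=(g^0,g^1,z_i)\in Q$, and for
$\sigma\in S$ define
$$\sigma*i\ :=\ \bigl(\beta(\sigma),\ r(\sigma)+g(\beta(\sigma),i)\bigr)\ \in\ S'\,.$$
For fixed $i$ the map $\sigma\mapsto\sigma*i$ is injective. For fixed $\sigma$
the map $i\mapsto\sigma*i$ is also injective, because the $z_i$ are distinct.

\smallskip\noindent{\em The network.}
Apply the induction hypothesis seven times, with $K':=60bK$ in place of $K$ and
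with the following data.
$$\begin{array}{l|ccc|ccc|c}
\mbox{network}&N_1&N_2&N_3&N_4&N_5&N_6&N_7\\ \hline
\mbox{lanes}&S&S&S&S'&S'&S'&S\\
\mbox{function in place of }v&r^0&r^1&r^2&r^0&r^1&r^2&r^2\\
\mbox{multiplier in place of }\kappa&-\kappa&-b\kappa&-2K&\kappa&b\kappa&4K&-2K
\end{array}$$
Every multiplier is at most $4K$ in absolute value, so the hypothesis applies.
Connect the seven networks in series by the following arcs of weight zero.
\begin{itemize}
\item For $s=1,2,4,5$, join each output of $N_s$ to the input of $N_{s+1}$ in the
same lane.
\item For each $\sigma\in S$ and each digit $i$, join output $\sigma$ of $N_3$ to
input $\sigma*i$ of $N_4$.
\item For each $\sigma'\in S$ and each digit $i'$, join output $\sigma'*i'$ of
$N_6$ to input $\sigma'$ of $N_7$.
\end{itemize}
The inputs of the new network are those of $N_1$, and its outputs are those of
$N_7$. Property (iv) follows from \eqref{Width} and the choice of $K'$.

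\smallskip\noindent{\em Regular routes.}
Let $c$ be an address of length $\ell-1$, and let $T_c$ be the sum of the seven
vectors $t_c$ of $N_1,\dots,N_7$. A route of the new network has one part in each
$N_s$, and this part is a route of $N_s$. Call the route {\em $c$-regular} if each
part is one of the routes $R(c,\cdot)$ of its network.

A $c$-regular route uses one lane $\sigma$ in $N_1,N_2,N_3$, one lane
$\sigma*i=\sigma'*i'$ in $N_4,N_5,N_6$, and the lane $\sigma'$ in $N_7$. In
particular $r^2(\sigma')=r^2(\sigma)+z_i-z_{i'}$. When we add up (i) over the
seven parts, all terms involving $r(\sigma)$ cancel. The weight of the route is
therefore
\begin{equation}\label{Regular}
T_c+M_c\bigl(\kappa M_iv(\sigma)+2Kz_i+2Kz_{i'}\bigr)\,.
\end{equation}
If $i=i'$, then $\sigma'=\sigma$. Define $R(cj,\sigma)$ to be the $c$-regular
route that starts in lane $\sigma$ and has $i=i'=j$, and put
$t_{cj}:=T_c+4KM_cz_j$. Then (i) follows from \eqref{Regular}. The route
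determines $c$ by its part in $N_1$, and $j$ by its arc from $N_3$ to $N_4$.
This gives (iii).

\smallskip\noindent{\em The margin.}
It remains to prove (ii). Let $\lambda M_cM_j\in\Lambda$ and put $\nu:=\lambda M_c$.
By (D2) we have $\nu\in\Lambda$, so (ii) is available in each $N_s$ for the
address $c$. Let $R$ be a route that is not of the form $R(cj,\sigma)$. We must
show that
\begin{equation}\label{Goal}
\lambda w(R)\ \leq\ \lambda t_{cj}-K\|\nu M_j\|_1\,.
\end{equation}

Suppose first that $R$ is $c$-regular, so that $(i,i')\neq(j,j)$. By
\eqref{Regular} and $2b|\kappa|\leq K$,
$$\lambda w(R)-\lambda t_{cj}\ \leq\
K\|\nu M_i\|_1-2K\nu(z_j-z_i)-2K\nu(z_j-z_{i'})\,.$$
By (D2), both subtracted terms are nonnegative. If $i\neq j$, the first of them is
at least $2K(\|\nu M_i\|_1+\|\nu M_j\|_1)$. If $i=j$, then $i'\neq j$ and the second
is at least $2K\|\nu M_j\|_1$. In both cases \eqref{Goal} holds.

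Suppose next that $R$ is not $c$-regular. By (i) and (ii), the value of each part
under $\lambda$ exceeds the corresponding $\lambda t_c$ by at most $8bK\|\nu\|_1$.
By (ii), some part falls short of it by at least $K'\|\nu\|_1$. Hence
$$\lambda w(R)\ \leq\ \lambda T_c+(48-60)\,bK\|\nu\|_1\,.$$
On the other hand, (D1) gives
$$\lambda t_{cj}-K\|\nu M_j\|_1\ \geq\
\lambda T_c-\bigl(4+\tfrac12\bigr)bK\|\nu\|_1\,.$$
So \eqref{Goal} holds in this case too.
\end{proof}

We now specialize to one lane and pass from paths to matchings. All edges of
$K_{n,n}$ are available to a matching, so unwanted edges must be penalized within
the weight budget. For an address $c$, put $\lambda_c:=(0,\dots,0,1)M_c^{-1}$.
Repeated use of (D2) shows that $\lambda_c\in\Lambda$.

\begin{proposition}\label{Instance}
Let $\ell\geq1$, and put $m:=2\Gamma^\ell L$ and $W:=(60b)^\ell$. Let $c$ range
over the $J^\ell$ addresses of length $\ell$.
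\begin{enumerate}
\item
There is a one-lane network with at most $m$ nodes and weight entries in $[-W,W]$
that has distinct routes $R_c$, where $R_c$ is the unique route maximizing
$\lambda_cw(R)$.
\item
For every $n\geq m$ there are weights in $\{0,\dots,6dmW\}$ on $K_{n,n}$ and
distinct perfect matchings $X_c$, where $X_c$ is the unique perfect matching
maximizing $\lambda_cw(X)$. The points $w(X_c)$ are $J^\ell$ distinct vertices of
$\Pi^n_w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 is Lemma \ref{Composition} with $|S|=1$, $v=0$, $\kappa=0$ and $K=1$.

For part 2, add isolated nodes until there are $n$, and index both sides of
$K_{n,n}$ by the nodes. Call the following edges {\em allowed}:
\begin{itemize}
\item each arc $(p,q)$ of the network, with its weight;
\item the pair (output, input), with weight zero;
\item each pair $(p,p)$ with $p$ neither the input nor the output, with weight zero.
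\end{itemize}
The network is acyclic. Hence the perfect matchings of allowed edges correspond
bijectively to routes, with the same weights. Let $X_c$ correspond to $R_c$. Give
every other edge the weight $(0,\dots,0,-T)^T$, where $T:=3dmW$.

Scale $\lambda_c\in\Lambda$ so that its last entry is $1$. Then
$\|\lambda_c\|_1\leq d$. A matching contains at most $m$ arcs of the network, so
its allowed edges contribute at most $dmW$ in absolute value. A matching with an
edge that is not allowed thus has value at most $-2dmW$, which is less than the
value of $X_c$. So $X_c$ is the unique maximizer. It follows that $w(X_c)$ is a
vertex of $\Pi^n_w$ and is the weight of no other perfect matching.

Finally, add $T$ to every entry of every weight. This translates $\Pi^n_w$ and
brings all entries into $\{0,\dots,2T\}$.
\end{proof}

The main theorem follows by balancing the base against the depth.

\again{Vertices}{\StateVertices}

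\begin{proof}
Put $h:=\sqrt{\log u}$. We may assume that $h$ is large, since for bounded $h$
the claimed number is at most $1$ once $C$ is large. Let
$$C_0:=1+\log\Gamma+16d,\quad C_1:=C_0+6+\log(6d),\quad
\ell:=\lfloor h\rfloor,\quad b:=\lfloor2^{h-C_1}\rfloor\,.$$
Apply Proposition \ref{Instance} to the digit system of Lemma \ref{Base}. Then
$\log m\leq C_0h$, and
$$\log(6dmW)\ \leq\ \log(6d)+C_0h+h(h-C_1+6)\ \leq\ h^2\,.$$
So the weights are at most $u$, and every $n\geq2^{C_0h}$ is admissible. The
logarithm of the number of vertices is at least
$$\ell\log J\ \geq\ (h-1)\bigl(\theta(h-C_1-1)+\log\gamma\bigr)
\ \geq\ \theta h^2-Ch$$
for a suitable constant $C\geq C_0$.
\end{proof}

The same parameters give a result on paths.

\begin{corollary}\label{Paths}
For every large $n$ there is an acyclic digraph with at most $n$ nodes and arc
costs $a_e\xi+b_e$, where $a_e,b_e$ are integers of $O(\log^2n)$ bits, in which
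the cost of a shortest path between two given nodes has $n^{\Omega(\log n)}$
breakpoints as a function of $\xi$. No family with $o(\log^2n)$ bits has this
property.
\end{corollary}

\begin{proof}
Take $d=2$ and $h=(\log n)/C_0$ in the preceding proof. Use part 1 of Proposition
\ref{Instance}, with the weights negated. Each of the $J^\ell=2^{\Omega(h^2)}$
routes $R_c$ is the unique shortest path for some $\xi$. Conversely, with $k$-bit
coefficients the path costs have only $O(n2^k)$ distinct slopes.
\end{proof}

By Gusfield's upper bound $n^{O(\log n)}$ \cite{Gus}, a digraph needs
$2^{\Omega(\sqrt{\log u})}$ nodes to have $u^{\Omega(1)}$ breakpoints. So for
paths and $d=2$, the size of our construction is optimal up to the constant in
the exponent.

\section{Lower Bounds for Convex Maximization}

\subsection{Functions presented by an oracle}

A convex function can be raised at one vertex of a polytope while staying
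unchanged outside a small neighborhood of that vertex. This turns vertices into
queries.

\again{Oracle}{\StateOracle}

\begin{proof}
Take the weights of Theorem \ref{Vertices} with $n=\lceil2^{C\sqrt{\log u}}\rceil$.
Put $P:=\Pi^n_w$ and let $V$ be its vertex set. Since $n=u^{o(1)}$ and
$|V|\geq u^{\theta-o(1)}$, it suffices to prove that $\Omega(|V|)$ queries are needed.

Let $f_0(z):=\dist(z,P)$ be the Euclidean distance to $P$. For $y\in V$ let $B_y$
be the open ball of radius $1/2$ around $y$. These balls are disjoint. Choose an
affine function $h_y$ that is positive at $y$ and negative on the compact set
$P\setminus B_y$. The closed set $\{z\notin B_y:h_y(z)\geq0\}$ is disjoint from $P$,
so $f_0$ is bounded below on it by a positive constant. Also $h_y$ is at most a
constant plus a multiple of $f_0$. After scaling $h_y$ down we therefore have
$h_y\leq f_0$ outside $B_y$.

The function $f_y:=\max\{f_0,h_y\}$ is convex and agrees with $f_0$ outside $B_y$.
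The only integer point of $B_y$ is $y$. Hence the optimal matchings for $f_y$ are
exactly those of weight $y$.

Suppose an algorithm makes at most $q$ queries on each $f_y$, each query involving
at most two points. Fix its random bits and run it on $f_0$, stopping it if it
attempts more than $q$ queries. The queried points and the weight of the output,
if there is one, lie in at most $2q+1$ of the balls $B_y$. For every other $y$,
the run on $f_y$ is identical and fails. Averaging over the random bits and over
$y$, some $f_y$ is solved with probability at most $(2q+1)/|V|$. Therefore
$q\geq|V|/4-1/2$.
\end{proof}

\subsection{Functions presented by a circuit}

The Strong Exponential Time Hypothesis \cite{IP} states that for every
$\epsilon'>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be decided
in time $O(2^{(1-\epsilon')N})$. We use the addresses as truth assignments.

\again{Circuit}{\StateCircuit}

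\begin{proof}
Suppose there is such an algorithm, where without loss of generality
$\epsilon<\theta$. Let $b$ be a large constant, chosen below. Deleting digits
preserves Definition \ref{Digits}, so there is a digit system of base $b$ in which
$J\geq\gamma b^\theta/2$ is a power of two. This finite object is built into the
reduction.

Let $\Phi$ be a CNF formula with $N$ variables, where $N$ is large. Put
$\ell:=\lceil N/\log J\rceil$. After adding dummy variables, identify the addresses
of length $\ell$ with the truth assignments. Build the instance of Proposition
\ref{Instance} with $n=m$. This takes time polynomial in $n$, and we have
$n=O(\Gamma^\ell)$ and $u=O((60\Gamma b)^\ell)$. In this proof implied constants
may depend on $b$.

Put $P:=\Pi^n_w$ and $y_c:=w(X_c)$, and define
$$h_c(y)\ :=\ 1+|\det M_c|\,\lambda_c(y-y_c)\,.$$
The row vector $|\det M_c|\lambda_c$ has integer entries of size $2^{O(\ell)}$.
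Hence $h_c(y_c)=1$, while $h_c\leq0$ at all other integer points of $P$. Let
$D(y)$ be the $l_\infty$ distance from $y$ to $P$. Let $f$ be the maximum of
$2^{\ell^2}D$ and of the functions $h_c$ for which $c$ satisfies $\Phi$. Then $f$
is convex.

We show that $f$ is easy to evaluate at an integer point $y$. Suppose first that
$y\notin P$. The polytope $P$ is described by inequalities with integer coefficients
of size $(nu)^{O(1)}=2^{O(\ell)}$, so $D(y)\geq2^{-O(\ell)}$. Therefore
$$h_c(y)\ \leq\ 1+2^{O(\ell)}D(y)\ \leq\ 2^{\ell^2}D(y)$$
for every $c$. Thus $f(y)=2^{\ell^2}D(y)$, which linear programming computes.

Suppose next that $y\in P$. Then $f(y)=1$ if $y=y_c$ for a satisfying assignment
$c$, and $f(y)=0$ otherwise. To decide which case holds, find by linear programming
a matrix in $\Pi^n$ that is mapped to $y$. If $y=y_c$, the only such matrix is that
of $X_c$. We can test whether the matrix has this form, and read off $c$, as in the
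proof of Lemma \ref{Composition}(iii). It then remains to evaluate $\Phi$ at $c$.

So a circuit for $f$ can be constructed in time polynomial in $n+|\Phi|$, and the
degree of this polynomial does not depend on $b$. The optimal value is $1$ exactly
when $\Phi$ is satisfiable. The supposed algorithm therefore decides $\Phi$ in time
$$O\Bigl(\bigl((60\Gamma b)^{\theta-\epsilon}\,\Gamma^a\bigr)^\ell\,|\Phi|^a\Bigr)$$
for some $a$ independent of $b$. Choose $b$ so large that
$(60\Gamma b)^{\theta-\epsilon}\Gamma^a\leq J^{1-\epsilon/(2\theta)}$. The time is
then $O(2^{(1-\epsilon/(2\theta))N}|\Phi|^a)$, which contradicts the hypothesis.
\end{proof}

\section{Convex Maximization with the Optimal Exponent}

To match the lower bounds we walk along the boundary of $\Pi^n_w$ instead of
scanning a grid. This is the gift-wrapping method \cite{CK}, with each step
performed by linear programming over $\Pi^n$. Proposition \ref{Andrews} bounds the
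number of steps.

\begin{lemma}\label{Walk}
For every fixed $d\geq2$, the vertices of $\Pi^n_w$ can be listed in time
$u^\theta\poly(n,\log u)$.
\end{lemma}

\begin{proof}
Put $P:=\Pi^n_w$. Every face $F$ of $P$ equals $P\cap\aff F$. Given equations for
$\aff F$, optimizing over $F$ is thus an explicit linear program in the entries of
a matrix in $\Pi^n$. A constant number of such programs yields affinely independent
points spanning $\aff F$, and the same holds for $P$ itself.

If $k:=\dim P<d$, then some $k$ of the coordinates map $P$ injectively, and we work
with these $k$ weight functions only. The case $k\leq1$ is trivial, and the exponent
$k(k-1)/(k+1)$ increases with $k$. So assume that $\dim P=d$. We name each face by
the reduced echelon form of the equations of its affine hull. This name has
$O(\log(nu))$ bits, because the hull is spanned by integer points of $[-nu,nu]^d$.

First we find one flag. Given a face $F$ of positive dimension, take a point in its
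relative interior. By linear programming duality, the polar of $F$ about this point,
taken inside $\aff F$, is a projection of an explicitly given polyhedron.
Lexicographic optimization finds a vertex of the polar, and hence a facet of $F$.
Doing this $d$ times, starting from $P$, gives a flag.

Now consider any flag, and put $F_{-1}:=\emptyset$ and $F_d:=P$. For each
$0\leq i<d$ there is exactly one $i$-face $F_i'\neq F_i$ between $F_{i-1}$ and
$F_{i+1}$. The exchanges of $F_i$ for $F_i'$ connect all flags of $P$ \cite{McS}.
We show that $F_i'$ can be computed in time $\poly(n,\log u)$.

For $i=0$, it is the other endpoint of the segment $F_1$. For $i\geq1$, choose
affine functions $\phi,\psi$ on $\aff F_{i+1}$ such that
$$\aff F_i=\{\psi=0\},\quad \aff F_{i-1}=\{\phi=\psi=0\},\quad
\psi\geq0\mbox{ on }F_{i+1},\quad \phi\geq0\mbox{ on }F_i\,.$$
Let $\alpha$ be the minimum of $\phi/\psi$ over the points of $F_{i+1}$ with
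$\psi>0$. It is attained at a vertex, and homogenizing the constraints turns its
computation into a linear program. The function $\phi-\alpha\psi$ is nonnegative on
$F_{i+1}$. It vanishes on $F_{i-1}$ and at a vertex outside $F_i$, but not on all of
$F_i$. Its zero set in $F_{i+1}$ is therefore $F_i'$.

Breadth-first search, with the visited flags kept in a balanced search tree, now
lists all flags. There are $O((nu)^\theta)$ of them by Proposition \ref{Andrews},
and their members $F_0$ are the vertices of $P$.
\end{proof}

\again{Algorithm}{\StateAlgorithm}

\begin{proof}
List the vertices of $\Pi^n_w$ by Lemma \ref{Walk}. Using $O((nu)^\theta)$
comparisons, select a vertex $y$ that maximizes $f$. By convexity, $y$ maximizes
$f$ over all of $\Pi^n_w$. As in \cite[Lemma 3.3]{BO}, the matrices of $\Pi^n$ that
are mapped to $y$ form a face of $\Pi^n$. Linear programming finds a vertex of this
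face, which is the permutation matrix of an optimal matching.
\end{proof}

\end{document}
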